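\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\pf{\noindent{\bf Proof.-} }
\def\endpf{\hfill$\blacksquare$\medskip}
\newcommand{\T}{\mathbf T}
\newcommand{\Sb}{\mathbf S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\nabla\!\cdot\!}

\begin{document}

\title{How Many Turns Does an Equilibrium Need?\\
An Entropy Law for Single-Class Routing\\ with Directional Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract}
We consider dense networks in which one class of traffic moves only eastwards and southwards, and we ask how often packets must change direction in order to realize the Wardrop equilibrium exactly. Suppose that the cost in each direction is a continuous, strictly increasing function of the flow in that direction, the same at all locations. We show that the equilibrium can be routed with a mean number of turns per packet of at most (1) $2\ln n+1/2$ on an $n\times n$ grid, for every feasible demand, and (2) $D+\ln(1+D)+2$, where $D$ is the relative entropy of the origins and destinations with respect to the uniform distribution. The second bound also holds in the continuum, for unbounded costs and equilibria of finite Beckmann potential. Monomial costs of high degree show that both bounds are optimal up to an additive constant. For strongly increasing costs we also allow an additive location dependent term, which enters the bounds only through its curl.
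}

\section{Introduction}

Silva, Altman, Bernhard and Debbah \cite{SABD} study dense ad hoc networks whose antennas transmit either from West to East or from North to South. Their model, which goes back to Dafermos \cite{Daf}, produces two very different kinds of routes. When there is no congestion and the curl $U$ of the cost has a constant sign, an optimal path between two points turns at most once. When $U$ changes sign along an attracting curve, optimal paths follow that curve, and the number of turns needed to do so grows with the density of the nodes.

We ask which of these pictures describes the congested equilibrium. The equilibrium conditions do not say. They determine the flow on each link, but not how the links are joined into paths; in the example solved in \cite{SABD}, all paths between two points have the same cost. If each node forwards packets at random in proportion to the outgoing flows, then a packet turns at a positive fraction of its hops wherever the two flows are comparable. Every turn is a transfer from one antenna direction to the other, and one more entry in the description of the route. We shall see that almost all of these turns can be avoided without changing the flow on any link.

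{\bf Road-traffic and mesh routing paradigms:}
Continuum limits of equilibria on grids were studied by Baillon and Carlier \cite{BaC}, and the resulting degenerate equations by Brasco and Carlier \cite{BrC}. Paths are usually recovered from a continuum flow by following its integral curves, see \cite{San}. Lu and Miller \cite{LM} study Braess' paradox on our directed grid, with identical affine costs. In interconnection networks, routes with at most one or two turns have been proposed for their worst case throughput \cite{Seo,TDB}, and general Manhattan routes for reducing convex power costs \cite{BMRR}. We are not aware of an earlier determination of the number of turns that an exact equilibrium requires.

{\bf Paradigms from harmonic analysis:}
Counting turns amounts to estimating the two terms of the divergence of the flow separately, in $L^1$. This is a problem of Calder\'on--Zygmund type. For equations modelled on the $p$-Laplacian, derivatives of the flux are estimated in $L^2$ in \cite{ACCFM}, and De Filippis, Kuusi and Mingione \cite{DKM} obtain their local integrability for data in $L\log L$. These results rest on ellipticity and growth assumptions which one-way flows with arbitrary costs do not satisfy.

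We borrow three tools. The first is a function of Burkholder \cite{Bur}. In the linear case $\T=-\nabla V$, with no sign constraint, the continuum analogue of our Theorem~\ref{thm:L} follows from a theorem of Guerra \cite{Gue}; see also the solution of Iwaniec's conjecture by Agazzi {\it et al.}\ \cite{Aga}. The second is the integration of that function over its parameter \cite{BMS,Ose}. The third is the replacement of a source by a bounded one through an obstacle problem. This is partial balayage \cite{GS}, whose use for weak type estimates we credit to \cite{OSS}.

{\bf Our contribution and the paper's structure:}
Let $N$ be the least mean number of turns per packet with which the single-class equilibrium flow can be routed. For continuous, strictly increasing, location independent costs, we prove that the supremum of $N$ over all costs and demands on the $n\times n$ grid satisfies
\[
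2\ln n-4\ \le\ \sup N\ \le\ 2\ln n+\tfrac12 .
\]
This growth comes only from the concentration of the demand. In the continuum square, with unbounded costs and finite Beckmann potential, the supremum over demands of relative entropy at most $H$, where $H\ge2$, satisfies
\[
H+\ln H-4\ \le\ \sup N\ \le\ H+\ln(1+H)+2 ,
\]
and the upper bound holds on every grid as well. In particular, such a continuum equilibrium is carried by paths with finitely many turns whenever its demand has finite entropy.

Section~\ref{sec:pre} presents the model and a formula for $N$. Section~\ref{sec:grid} proves the upper bounds on the grid, including the effect of $U$, and Section~\ref{sec:cont} passes to the continuum. Section~\ref{sec:ex} gives the examples that establish the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{The model}

The nodes form a rectangle $X=\{0,\dots,n_1-1\}\times\{0,\dots,n_2-1\}$. The {\sl links} of direction $i\in\{1,2\}$ are the pairs $e=(\x,\x+\e_i)$ with both ends in $X$. A {\sl flow} $\T$ assigns a rate $T_e=T_i(\x)\ge0$ to each link. We put $T_i(\x)=0$ for all other $\x\in\mathbb Z^2$, and define
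\[
\sigma_i(\x)=T_i(\x)-T_i(\x-\e_i),\qquad
\rho=\dv\T=\sigma_1+\sigma_2,\qquad z_\T=\sigma_1-\sigma_2 .
\]
For every function $\theta$ on $X$ we have
\begin{equation}\label{parts}
\sum_{\x}\theta(\x)\,\dv\T(\x)=\sum_{e=(\x,\y)}\big(\theta(\x)-\theta(\y)\big)T_e .
\end{equation}
The {\sl demand} $\rho$ is positive at origins and negative at destinations. There is a single class, so any origin may serve any destination. The total traffic is $M=\frac12\sum|\rho|$. As there is no directed cycle, no link carries more than $M$. When counting turns we assume $M>0$.

Let $\E$ denote the average over $X$. The {\bf entropy of the demand} is
\[
D=\E[a\ln a]\ge0,\qquad\text{where } a=\frac{|\rho|}{\E|\rho|}.
\]
For instance, $D\le\ln C$ if $|\rho|$ never exceeds $C$ times its average.

A packet that uses the link $e=(\x,\x+\e_i)$ pays
\[
c_e(T_e)=c_i(T_e)+h_i(\x),
\]
where $c_i$ is continuous and strictly increasing on $[0,\infty)$. We absorb constants into $h_i$, so that $c_i(0)=0$. Following \cite{SABD}, a flow is a (Wardrop) {\bf equilibrium} if there is a function $V$ on $X$ such that, for each link $e=(\x,\y)$,
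\begin{equation}\label{W}
c_e(T_e)\ge V(\x)-V(\y),\qquad\text{with equality if }T_e>0 .
\end{equation}
These are the Karush-Kuhn-Tucker conditions for minimizing the potential of Beckmann \cite{BMW},
\[
\Psi(\T)=\sum_e\int_0^{T_e}c_e(s)\,ds ,
\]
among flows with the same demand. Each feasible demand therefore has exactly one equilibrium.

On each unit square with vertices $\x,\x+\e_1,\x+\e_2,\x+\e_1+\e_2$ in $X$, the discrete version of the function $U$ of \cite{SABD} is
\[
U(\x)=h_2(\x+\e_1)-h_2(\x)-h_1(\x+\e_2)+h_1(\x).
\]
We always assume that we are in one of the following cases.
\begin{itemize}
\item {\bf Case 1:} $U\equiv0$. This includes all location independent costs. We set $\Gamma=0$.
\item {\bf Case 2:} there are $k_1,k_2>0$ such that $c_i(t)-c_i(s)\ge k_i(t-s)$ for $t\ge s$. We set $\Gamma=\big(\sum U^2/(k_1k_2)\big)^{1/2}$.
\end{itemize}
In both cases we write $\gamma=\sqrt{|X|}\,\Gamma/(2M)$.

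\subsection{Counting turns}

A {\sl staircase} is a path made of finitely many straight segments whose directions alternate between $\e_1$ and $\e_2$. It has one turn fewer than it has segments. A {\sl routing} of $\T$ is a probability distribution on staircases such that the origin has law $\rho_+/M$, the destination has law $\rho_-/M$, and each link $e$ is used with probability $T_e/M$. We denote by $N(\T)$ the infimum of the mean number of turns over all routings of $\T$. If $\T$ is an equilibrium, then by (\ref{W}) every routing of $\T$ uses only least cost paths.

\begin{proposition}\label{prop:count}
For every flow with $M>0$ the infimum is attained, and
\[
N(\T)+1=\frac1{2M}\sum_\x\big(|\sigma_1(\x)|+|\sigma_2(\x)|\big).
\]
In particular, $N(\T)\le\frac1{2M}\sum|z_\T|$.
\end{proposition}

\pf
In any routing, $\sigma_i(\x)$ is the rate of segments of direction $i$ that begin at $\x$, minus the rate of those that end there. Each segment has two ends, so the right side is a lower bound for the mean number of segments.

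To attain it, let the amount $\min\{T_i(\x-\e_i),T_i(\x)\}$ go straight through $\x$ in direction $i$. If $\sigma_1(\x)$ and $\sigma_2(\x)$ have opposite signs, let the amount $\min_i|\sigma_i(\x)|$ turn from the direction with negative $\sigma_i$ to the other one. What remains has total rate $|\rho(\x)|$. It is all outgoing if $\rho(\x)>0$ and all incoming if $\rho(\x)<0$, and we let it start or stop at $\x$. Let each packet follow these proportions at random, given the link on which it arrives. By induction on $x_1+x_2$ the resulting link flows are those of $\T$. Segments of direction $i$ begin or end at $\x$ at rate exactly $|\sigma_i(\x)|$.

The last assertion follows from $|\sigma_1|+|\sigma_2|=\max\{|\rho|,|z_\T|\}\le|\rho|+|z_\T|$.
\endpf

\section{User optimization on the grid}\label{sec:grid}

We first bound $z_\T$ in $\ell^2$. This alone is too weak for concentrated demands: for one origin and one destination on an $n\times n$ grid it gives only $N=O(n)$. We shall therefore apply it to auxiliary equilibria whose demand is capped.

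\subsection{A consequence of Green's formula}

\begin{proposition}\label{prop:green}
Every equilibrium $\T$ satisfies $\sum_\x\big(z_\T^2-(\dv\T)^2\big)\le\Gamma^2$.
\end{proposition}

\pf
Put $\xi(\x)=T_1(\x+\e_2)-T_1(\x)$ and $\eta(\x)=T_2(\x+\e_1)-T_2(\x)$. Expanding the products and shifting the summation variable gives
\[
\sum_{\mathbb Z^2}\big(z_\T^2-(\dv\T)^2\big)=-4\sum_{\mathbb Z^2}\sigma_1\sigma_2=-4\sum_{\mathbb Z^2}\xi\eta .
\]
If the unit square at $\x$ is not contained in $X$, then two of its opposite sides are not links, and $\xi(\x)\eta(\x)=0$.

Consider a square in $X$ with $\xi(\x)>0>\eta(\x)$. Then $T_2(\x)$ and $T_1(\x+\e_2)$ are positive. By (\ref{W}), going from $\x$ to $\x+\e_1+\e_2$ through $\x+\e_2$ costs no more than going through $\x+\e_1$. That is,
\[
\big[c_1(T_1(\x+\e_2))-c_1(T_1(\x))\big]+\big[c_2(T_2(\x))-c_2(T_2(\x+\e_1))\big]\le U(\x).
\]
Both brackets are positive, which is impossible in Case 1. In Case 2 we get $k_1|\xi|+k_2|\eta|\le|U|$, hence $4|\xi\eta|\le U^2/(k_1k_2)$. Squares with $\xi<0<\eta$ are treated by exchanging the directions, and all other squares have $\xi\eta\ge0$.
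\endpf

\subsection{Capping the demand}

Think of $V(\x)$ as a reward paid for each packet injected at $\x$, and charged for each packet removed there. We keep these prices and limit the rate at which each node may inject or remove packets.

\begin{proposition}\label{prop:cap}
Let $\T$ be an equilibrium with demand $\rho$, and let $\lambda>0$. There are an equilibrium $\Sb$ for the same costs, with $|\dv\Sb|\le\lambda$, and a set $A\subset X$ such that
\begin{equation}\label{kato}
\lambda|A|+\sum_{\x\notin A}d(\x)\le\sum_{\x\in A}|\rho(\x)| ,
\end{equation}
where $d(\x)$ is the sum of $|T_e-S_e|$ over the links incident to $\x$.
\end{proposition}

\pf
Let $V$ be as in (\ref{W}). Let $\Sb$ minimize $\Psi(\Sb)-\sum V\,\dv\Sb$ over the flows with $|\dv\Sb|\le\lambda$. These flows form a nonempty compact polytope, so the Karush-Kuhn-Tucker conditions hold. They provide a multiplier $w$ on $X$ such that $\Sb$ satisfies (\ref{W}) with $V-w$ in place of $V$, and $\dv\Sb=\lambda\,\mathrm{sign}\,w$ on $A:=\{w\ne0\}$.

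If $T_e>S_e$ on a link $e=(\x,\y)$, then $T_e>0$ and
\[
V(\x)-V(\y)=c_e(T_e)>c_e(S_e)\ge V(\x)-V(\y)-\big(w(\x)-w(\y)\big).
\]
Thus $w(\x)>w(\y)$. In the same way, $T_e<S_e$ implies $w(\x)<w(\y)$. Apply (\ref{parts}) to $\T$ and $\Sb$ with $\theta=\mathrm{sign}\,w$, where $\mathrm{sign}\,0=0$. We obtain
\[
\sum_A|\rho|-\lambda|A|\ \ge\ \sum_\x\theta\,(\rho-\dv\Sb)
=\sum_{e=(\x,\y)}|\theta(\x)-\theta(\y)|\,|T_e-S_e| .
\]
A link with both ends outside $A$ has $T_e=S_e$. A link with exactly one end outside $A$ has $|\theta(\x)-\theta(\y)|=1$. The last sum is therefore at least $\sum_{\x\notin A}d(\x)$.
\endpf

We combine the two propositions by means of Burkholder's function
\[
L_\lambda(a,b)=\begin{cases}b^2-a^2&\text{if }|a|+|b|\le\lambda,\\
\lambda^2-2\lambda|a|&\text{otherwise.}\end{cases}
\]
The first expression minus the second is $b^2-(\lambda-|a|)^2$. Hence $L_\lambda$ is continuous, and:
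\begin{enumerate}
\item[(i)] $L_\lambda(a,b)\le\lambda^2-2\lambda|a|$ for all $a,b$;
\item[(ii)] $L_\lambda(a,b)\le b^2-a^2$ whenever $|a|\le\lambda$;
\item[(iii)] $L_\lambda$ is $2\lambda$-Lipschitz for the maximum norm, since $|\partial_aL_\lambda|+|\partial_bL_\lambda|\le2\lambda$ almost everywhere.
\end{enumerate}

\begin{theorem}\label{thm:L}
For every equilibrium $\T$ with demand $\rho$ and every $\lambda>0$,
\[
\sum_\x L_\lambda\big(\rho(\x),z_\T(\x)\big)\le\Gamma^2 .
\]
\end{theorem}

\pf
Take $\Sb$ and $A$ from Proposition~\ref{prop:cap}, and put $g=\dv\Sb$. At every node, $|\rho-g|\le d$ and $|z_\T-z_\Sb|\le d$. Outside $A$ we use (iii) and then (ii):
\[
L_\lambda(\rho,z_\T)\le z_\Sb^2-g^2+2\lambda d .
\]
On $A$ we use (i) and $g^2\le\lambda^2$:
\[
L_\lambda(\rho,z_\T)\le z_\Sb^2-g^2+2\lambda(\lambda-|\rho|).
\]
Now sum over $X$. The terms $z_\Sb^2-g^2$ add up to at most $\Gamma^2$, by Proposition~\ref{prop:green} applied to $\Sb$. The remaining terms have a nonpositive sum by (\ref{kato}).
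\endpf

\subsection{The number of turns at equilibrium}

\begin{theorem}\label{thm:grid}
In Cases 1 and 2, every equilibrium with $M>0$ satisfies
\begin{align}
N(\T)&\le\ln|X|+\gamma+\tfrac12,\label{size}\\
N(\T)&\le D+\gamma+\ln(1+D+\gamma)+2 .\label{entropy}
\end{align}
For location independent costs both bounds hold with $\gamma=0$.
\end{theorem}

\pf
Put $a=|\rho|/\E|\rho|$, $b=|z_\T|/\E|\rho|$ and $B=\E b$. Then $\E a=1$, and $N(\T)\le B$ by Proposition~\ref{prop:count}. Since $L_{t\lambda}(ta,tb)=t^2L_\lambda(a,b)$ and $\E|\rho|=2M/|X|$, Theorem~\ref{thm:L} says that
\[
\E L_\lambda(a,b)\le\gamma^2\qquad\text{for all }\lambda>0 .
\]
For $\ell>0$ we have, at each node,
\[
\int_\ell^\infty L_\lambda(a,b)\,\frac{d\lambda}{\lambda^2}\ \ge\ 2b-\ell-2a\ln_+\frac{a+b}{\ell}.
\]
Indeed, direct integration gives equality if $a+b\ge\ell$. Otherwise the integral is $(b^2-a^2)/\ell$, and we use $a\le\ell-b$. Take $\ell=\max\{1,\gamma\}$ and average over $X$. Since $\ell+\gamma^2/\ell\le1+2\gamma$, we get
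\begin{equation}\label{B}
B\le\tfrac12+\gamma+\E\big[a\ln_+(a+b)\big].
\end{equation}

No link carries more than $M$, so $|\rho|+|z_\T|=2\max_i|\sigma_i|\le2M$. This means that $a+b\le|X|$, and (\ref{size}) follows from (\ref{B}).

Next, Jensen's inequality for the probability measure of density $a$ gives
\[
\E\big[a\ln_+(a+b)\big]\le D+\E\Big[a\ln\frac{1+a+b}{a}\,;\ a>0\Big]\le D+\ln(2+B).
\]
With $y=D+\gamma$, we thus have $B-\ln(2+B)\le y+\frac12$. The left side is increasing in $B\ge0$. At $B_0=y+\ln(1+y)+2$ it is at least $y+\frac12$, because $2+B_0\le4+2y\le e^{3/2}(1+y)$. Hence $B\le B_0$, which proves (\ref{entropy}).
\endpf

\begin{remark}\rm
Only (\ref{W}) was used, so the destinations may be chosen by the users. In particular, (\ref{size}) applies with $\gamma=0$ to the grid version of the point to boundary example of \cite{SABD}, whether or not all links are used. If $tc_i(t)$ is continuously differentiable and strictly convex, then the global optimum is the equilibrium for the marginal costs $(tc_i(t))'+h_i$. The theorem applies to it when these costs fall under Case 1 or 2.
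\end{remark}

\section{The continuum limit}\label{sec:cont}

Let $R=[0,1]^2$. A flow with demand $\rho\in L^1(R)$ is now a pair of nonnegative functions $T_1,T_2\in L^1(R)$ such that
\[
\int_R\T\cdot\nabla\varphi=-\int_R\rho\,\varphi\qquad\text{for every Lipschitz function }\varphi .
\]
We assume that $c_i$ is as before and tends to infinity, and that $h_i\in C^1(R)$. With $\psi_i(t)=\int_0^tc_i$, the Beckmann potential is
\[
\Psi(\T)=\sum_i\int_R\big(\psi_i(T_i)+h_iT_i\big).
\]
The $\psi_i$ are strictly convex and superlinear. So if some flow with demand $\rho$ has finite potential, then $\Psi$ has a unique minimizer among these flows. As in \cite{SABD}, this minimizer is the equilibrium. We put
\[
M=\tfrac12\|\rho\|_1,\qquad D=\int_R\frac{|\rho|}{2M}\ln\frac{|\rho|}{2M},\qquad
U=\frac{\partial h_2}{\partial x_1}-\frac{\partial h_1}{\partial x_2}.
\]
We set $\gamma=0$ in Case 1 and $\gamma=\|U\|_2/(2M\sqrt{k_1k_2})$ in Case 2. A routing of $\T$ is a probability distribution $\pi$ on staircases $P$ in $R$, whose endpoints have laws $\rho_+/M$ and $\rho_-/M$, such that
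\begin{equation}\label{rep}
\int_R\varphi\,T_i=M\int\Big(\int_P\varphi\,dx_i\Big)\,d\pi(P),\qquad i=1,2,
\end{equation}
for all continuous $\varphi$, and hence for all bounded Borel $\varphi$. We define $N(\T)$ as before.

\begin{theorem}\label{thm:cont}
Under these assumptions, in Cases 1 and 2, let $\T$ be an equilibrium of finite potential with $M>0$ and $D<\infty$. Then $\T$ has a routing whose mean number of turns is at most
\[
D+\gamma+\ln(1+D+\gamma)+2 .
\]
\end{theorem}

\pf
{\sl Discretization.} Let $\delta=1/n$ and $X=\delta\mathbb Z^2\cap R$. Extend $\rho$ and $\T$ by zero outside $R$. Put $\Lambda(t)=(1-|t|/\delta)_+$. To a node $\x$ and a link $e=(\x,\x+\delta\e_1)$ we associate
\[
\Lambda_\x(\y)=\Lambda(y_1-x_1)\Lambda(y_2-x_2),\qquad
\chi_e(\y)=\mathbf 1_{[x_1,x_1+\delta]}(y_1)\,\Lambda(y_2-x_2),
\]
and symmetrically for links of direction 2. Each of these functions has integral $\delta^2$ over the plane. The $\Lambda_\x$ sum to 1 on $R$, and so do, almost everywhere, the $\chi_e$ of each direction. Define
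\[
\rho^\delta(\x)=\delta^{-1}\!\int\rho\,\Lambda_\x,\qquad
\bar T_e=\delta^{-2}\!\int T_i\,\chi_e\quad(e\text{ of direction }i).
\]
On $R$, the function $\delta\,\partial_i\Lambda_\x$ is the $\chi_e$ of the link entering $\x$ in direction $i$ minus that of the link leaving $\x$, a missing link counting as zero. Hence $\bar\T$ is a grid flow with demand $\rho^\delta$. Give a link of direction $i$ the cost $c_i$ plus the mean of $h_i$ along it. Let $\Psi_\delta$ be the corresponding potential and $\Sb^\delta$ the equilibrium with demand $\rho^\delta$.

{\sl The parameters.} Let $M_\delta,D_\delta,\gamma_\delta$ be the parameters of this grid problem. Let $r_\delta$ be the step function equal to $\rho^\delta(\x)/(2M\delta)$ on the square of side $\delta$ centered at $\x$. The linear map $\rho/(2M)\mapsto r_\delta$ is a contraction in $L^1$. Approximating $\rho$ by continuous functions, we see that $r_\delta\to\rho/(2M)$ in $L^1(\mathbb R^2)$. Therefore $\delta M_\delta\to M$, and the laws $\rho^\delta_\pm/M_\delta$ converge weakly to $\rho_\pm/M$.

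The positive part of $|t|\ln|t|$ is convex. By Jensen's inequality its integral at $r_\delta$ is at most its integral at $\rho/(2M)$. The negative part is bounded and continuous, so its integral converges. The normalized grid demand equals $|r_\delta|$ times a factor tending to 1, and $\delta^2|X|\to1$. Thus $\limsup D_\delta\le D$.

By Green's Theorem, the discrete curl on a grid square $Q$ is $\delta^{-1}\int_QU$. The sum of its squares is at most $\|U\|_2^2$, so $\limsup\gamma_\delta\le\gamma$.

{\sl Convergence of the flows.} Minimality, Jensen's inequality and the uniform continuity of the $h_i$ give
\[
\delta^2\Psi_\delta(\Sb^\delta)\le\delta^2\Psi_\delta(\bar\T)\le\Psi(\T)+o(1).
\]
Regard $S_i^\delta$ as a step function on the squares of side $\delta$ centered at the midpoints of the links of direction $i$. As the $\psi_i$ are superlinear, a subsequence converges weakly in $L^1$ to a nonnegative field $\Sb$ supported in $R$. Lower semicontinuity gives $\Psi(\Sb)\le\Psi(\T)$. Multiplying (\ref{parts}) by $\delta$ and passing to the limit gives $\int\Sb\cdot\nabla\varphi=-\int\rho\varphi$ for smooth $\varphi$, and then for Lipschitz $\varphi$ by mollification. By uniqueness, $\Sb=\T$.

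{\sl Convergence of the routings.} Let $\mathcal P_j\subset R^{j+2}$ be the compact set of lists of $j+2$ points in which each increment is a nonnegative multiple of $\e_1$ or of $\e_2$. A staircase with $j$ turns is a point of $\mathcal P_j$. An optimal routing $\pi_\delta$ of $\Sb^\delta$ is thus a probability measure on the disjoint union of the $\mathcal P_j$. By (\ref{entropy}), the upper limit of the mean of $j$ under $\pi_\delta$ is at most the bound in the statement. The $\pi_\delta$ are therefore tight, and a further subsequence converges to a measure $\pi$ under which the mean of $j$ obeys that bound.

The endpoints of $P$, and the integrals $\int_P\varphi\,dx_i$ for continuous $\varphi$, are bounded continuous functions of the list. Hence $\pi$ has the required endpoint laws, and (\ref{rep}) is the limit of
\[
\delta\sum_{e}S_e^\delta\int_e\varphi\,dx_i=\delta M_\delta\int\Big(\int_P\varphi\,dx_i\Big)d\pi_\delta(P).
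\]
Finally, a list in $\mathcal P_j$ describes a staircase with at most $j$ turns.
\endpf

\section{Examples}\label{sec:ex}

The first two examples use the monomial costs
\begin{equation}\label{mono}
c_1(t)=c_2(t)=t^{p-1},\qquad h_1=h_2=0,
\end{equation}
with $p$ large. The equilibrium is then the flow of least $\ell^p$ or $L^p$ norm, and it is also the global optimum. In both examples we measure the traffic that crosses the diagonal, which a straight segment can do only once.

\subsection{Point to point traffic}

\begin{theorem}\label{thm:corner}
Let $n\ge2$, and send one unit of traffic from $(0,0)$ to $(n-1,n-1)$ on the $n\times n$ grid. For all sufficiently large $p$, the equilibrium $\T^p$ for the costs (\ref{mono}) satisfies $N(\T^p)\ge2\ln n-4$.
\end{theorem}

\pf
In the quadrant, call {\sl shell $j$} the set $\{\max(x_1,x_2)=j\}$ together with the links inside it. Let $C_j$ be the set of the $2j$ links from shell $j-1$ to shell $j$. Put the flow $1/(2j)$ on each link of $C_j$. Put the flow $l/(2j(j+1))$ on the two links
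\[
(j,l-1)\to(j,l),\qquad (l-1,j)\to(l,j),\qquad 1\le l\le j .
\]
This sends one unit out of the origin and is conserved at every other node. Define $\hat\T$ by these values on the links in the triangle $x_1+x_2\le n-1$. Extend it by the reflection $\x\mapsto(n-1-x_2,n-1-x_1)$, which fixes the antidiagonal and reverses the links. Then $\hat\T$ has the required demand. With $q=\lfloor n/2\rfloor$, the cuts $C_1,\dots,C_q$ lie in the triangle.

Let $\T^\infty$ be the limit of $\T^p$ along any convergent subsequence with $p\to\infty$, and let $F=\{e:T^\infty_e\ne\hat T_e\}$. For large $p$ in the subsequence, $\T^p+\frac12(\hat\T-\T^\infty)$ is nonnegative, has the required demand, and differs from $\T^p$ only on $F$. Its $\ell^p(F)$ norm is thus at least that of $\T^p$. If $F$ is nonempty, we get in the limit $\max_FT^\infty\le\max_F\frac12(T^\infty+\hat T)$, and so
\begin{equation}\label{lex}
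\max_FT^\infty\le\max_F\hat T .
\end{equation}

Suppose that $C_j$ or its mirror image meets $F$ for some $j\le q$, and take the least such $j$. Each shell is a tree when orientations are ignored. Conservation therefore forces $\T^\infty=\hat\T$ on the shells of index at most $j-2$ and on their mirror images. It follows that $\hat T\le1/(2j)$ on $F$. But the cut that meets $F$ has $2j$ links and carries one unit, so one of its links belongs to $F$ and has $T^\infty_e>1/(2j)$. This contradicts (\ref{lex}).

Hence $\T^\infty=\hat\T$ on $C_1,\dots,C_q$, on the shells of index less than $q$, and on their mirror images. Consider the links that join the lines $x_1=x_2$ and $x_1=x_2+1$. The reflection preserves these lines, so the total flow of $\T^\infty$ on these links is at least
\[
2\Big(\sum_{j=1}^q\frac1{2j}+\sum_{j=1}^{q-1}\frac1{2(j+1)}\Big)
=2\sum_{j=1}^q\frac1j-1>2\ln\frac n2-1>2\ln n-3 .
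\]
As this holds for every limit point, the total flow of $\T^p$ on them exceeds $2\ln n-3$ for large $p$. A segment contains at most one of these links, so this total is at most $N(\T^p)+1$.
\endpf

\subsection{Distributed origins and destinations}

The next example shows that the logarithmic term in Theorem~\ref{thm:cont} is also needed, with its coefficient 1.

\begin{theorem}\label{thm:sharp}
For every $H\ge2$ there are an exponent $p$ and a bounded demand on $R$, with $D\le H$, whose equilibrium for the costs (\ref{mono}) has finite potential and satisfies
\[
N(\T)\ge H+\ln H-4 .
\]
\end{theorem}

\pf
{\sl A comparison flow.} Put $\varepsilon=1/(H+\ln H)$ and, for $0<\tau\le1/4$,
\[
m(r)=\min\{1,\ (2r)^{2\varepsilon},\ r^2/\tau\}.
\]
For $2\le p\le\infty$, let $r(\x)$ be the $\ell^p$ norm of $\x$, and let $\alpha$ be the area of $\{\x\ge0:r(\x)\le1\}$. Note that $\alpha\to1$ as $p\to\infty$. On the triangle $x_1+x_2\le1$ of $R$, which contains $\{r\le1/2\}$, set
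\[
\hat\T(\x)=\frac{m(r)}{2\alpha r^2}\,\x,\qquad \rho=\dv\hat\T=\frac{m'(r)}{2\alpha r}.
\]
On the other triangle, with $\x'=(1-x_2,1-x_1)$, set $\hat\T(\x)=(\hat T_2(\x'),\hat T_1(\x'))$ and $\rho(\x)=-\rho(\x')$. The field $\hat\T$ is tangent to the boundary of $R$, and $\hat T_1+\hat T_2$ is continuous across the antidiagonal. So $\hat\T$ is a bounded flow with the bounded demand $\rho$. We have $M=1$ and
\[
D=\int_0^{1/2}m'(r)\ln\frac{m'(r)}{4\alpha r}\,dr .
\]

{\sl Choice of the parameters.} First take $p=\infty$. As $\tau\to0$,
\[
D\to\frac1\varepsilon-1+\ln(2\varepsilon)<H,\qquad
\int_0^1(\hat T_1+\hat T_2)(t,t)\,dt=2\int_0^{1/2}\frac{m(t)}t\,dt\to\frac1\varepsilon .
\]
For a flow $\Sb$ and a width $s>0$, put
\[
J(\Sb)=\frac1{2s}\int_{R\cap\{|x_1-x_2|<s\}}(S_1+S_2).
\]
We can fix $\tau$, and then $s$, so that $D<H$ and $J(\hat\T)>1/\varepsilon-1/2$. Both inequalities remain true for all large finite $p$.

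{\sl The equilibrium is close to $\hat\T$.} Let $p$ be finite, let $\T$ be the equilibrium for $\rho$, and put $\mathbf W=\hat\T-\T$ and $\|\mathbf W\|_p^p=\sum_i\int|W_i|^p$. Define
\[
G(r)=-\int_{\min(r,1/2)}^{1/2}\Big(\frac{m(t)}{2\alpha t}\Big)^{p-1}dt,\qquad
\varphi(\x)=G(r(\x))-G(r(\x')).
\]
The function $\varphi$ is Lipschitz, so $\int\mathbf W\cdot\nabla\varphi=0$. Since $\partial_ir=(x_i/r)^{p-1}$, we have $\partial_i\varphi=\hat T_i^{\,p-1}$ where $r(\x)<1/2$ or $r(\x')<1/2$. Almost everywhere else, $\nabla\varphi=0$ and $\hat T_i\le1/\alpha$.

Minimality of $\T$ gives $\sum_i\int T_i^{p-1}W_i\ge0$. Moreover $(u^{p-1}-v^{p-1})(u-v)\ge|u-v|^p$ for $u,v\ge0$. Therefore
\[
\|\mathbf W\|_p^p\le\sum_i\int\big(\hat T_i^{\,p-1}-\partial_i\varphi\big)W_i
\le\alpha^{1-p}\|\mathbf W\|_1\le\alpha^{1-p}\,2^{1-1/p}\|\mathbf W\|_p ,
\]
that is, $\|\mathbf W\|_p\le2^{1/p}/\alpha$. The strip has area at most $2s$, so H\"older's inequality gives
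\[
|J(\T)-J(\hat\T)|\le\frac{(4s)^{1-1/p}}{2s}\cdot\frac{2^{1/p}}\alpha ,
\]
and the right side tends to 2. Thus $J(\T)\ge1/\varepsilon-3$ for large $p$. A segment spends a length of at most $2s$ in the strip, so (\ref{rep}) yields $N(\T)+1\ge J(\T)$.
\endpf

\subsection{The function $U$ oscillates}

The linear growth in $\gamma$ in Theorem~\ref{thm:cont} cannot be improved, except possibly by a constant factor. Fix a smooth function $\zeta\not\equiv0$, supported in the interior of $R$ and small in $C^1$. For $\omega\ge1$ put
\[
\phi=\frac{\zeta(\x)}\omega\sin(\omega x_1)\sin(\omega x_2),\qquad
\T=\big(x_1(1-x_1)+\partial_2\phi,\ \ x_2(1-x_2)-\partial_1\phi\big).
\]
This is a flow whose demand $\rho=2-2x_1-2x_2$ does not depend on $\omega$. Take $c_i(t)=t$ and $h_i=1-T_i$. Every flow $\Sb$ with this demand has $\int S_i=-\int x_i\rho$, so $\Psi(\Sb)$ equals $\frac12\|\Sb-\T\|_2^2$ plus a constant. Hence $\T$ is the equilibrium. Here $U=\Delta\phi$, so $\gamma=O(\omega)$.

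On the other hand, the integral of $\partial_1\varphi$ along a segment of direction 1 is at most $2\|\varphi\|_\infty$ in absolute value. So (\ref{rep}) gives $N(\T)+1\ge\|\partial_1T_1\|_1/(2M)$, which is of order $\omega$.

\section{Conclusions}

For one class of traffic and location independent congestion costs, the worst case mean number of turns needed at equilibrium is $2\ln n+O(1)$ on the $n\times n$ grid, and $H+\ln H+O(1)$ for continuum demands of entropy at most $H\ge2$. The upper bounds are achieved by a local rule: each node lets as much traffic as possible go straight. With strongly increasing costs, even an attracting curve in the sense of \cite{SABD} leaves the mean number of turns finite when the entropy is finite.

Our bounds concern the mean, and we have not bounded the number of turns of every packet. We have also left open the multi-class problem, in which each origin has its own destinations. There the local rule may send a packet to the wrong destination, and Proposition~\ref{prop:green} loses the common function $V$ on which its proof relies.

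{\small
\begin{thebibliography}{99}

\bibitem{Aga} A. Agazzi, K. Astala, R. Ba\~nuelos {\it et al.}, ``Sharp higher integrability theory, Part I: The $L^p$-norm of the Beurling--Ahlfors transform,'' arXiv:2609.28311, 2026.

\bibitem{ACCFM} C. A. Antonini, A. Cianchi, G. Ciraolo, A. Farina and V. Maz'ya, ``Global second-order estimates in anisotropic elliptic problems,'' arXiv:2307.03052, 2023.

\bibitem{BMS} A. Baernstein II and S. Montgomery-Smith, ``Some conjectures about integral means of $\partial f$ and $\bar\partial f$,'' in {\it Complex Analysis and Differential Equations} (Uppsala, 1997).

\bibitem{BaC} J.-B. Baillon and G. Carlier, ``From discrete to continuous Wardrop equilibria,'' {\it Networks and Heterogeneous Media} 7, 2012.

\bibitem{BMW} M. Beckmann, C. B. McGuire and C. B. Winsten, {\it Studies in the Economics of Transportation}, Yale University Press, 1956.

\bibitem{BMRR} A. Benoit, R. Melhem, P. Renaud-Goud and Y. Robert, ``Power-aware Manhattan routing on chip multiprocessors,'' report UT-CS-11-685, University of Tennessee, 2011.

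\bibitem{BrC} L. Brasco and G. Carlier, ``Congested traffic equilibria and degenerate anisotropic PDEs,'' {\it Dynamic Games and Applications} 3, 2013.

\bibitem{Bur} D. L. Burkholder, ``Explorations in martingale theory and its applications,'' {\it Lecture Notes in Mathematics} 1464, Springer, 1991.

\bibitem{Daf} S. C. Dafermos, ``Continuum modelling of transportation networks,'' {\it Transportation Research B} 14, 1980.

\bibitem{DKM} C. De Filippis, T. Kuusi and G. Mingione, ``Nonlinear Calder\'on-Zygmund theorems,'' arXiv:2612.00590, 2026. See also the sequel, ``Degenerate nonlinear Calder\'on-Zygmund theory,'' arXiv:2612.24265.

\bibitem{Gue} A. Guerra, ``Quasiconvexity of the Burkholder function on symmetric matrices,'' arXiv:2608.23388, 2026.

\bibitem{GS} B. Gustafsson and M. Sakai, ``Properties of some balayage operators, with applications to quadrature domains and moving boundary problems,'' {\it Nonlinear Analysis} 22, 1994.

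\bibitem{LM} A. Lu and S. J. Miller, ``Braess' paradox in uniform affine grid networks,'' arXiv:2608.28938, 2026.

\bibitem{Ose} A. Os\c{e}kowski, {\it Sharp Martingale and Semimartingale Inequalities}, Birkh\"auser, 2012.

\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale, ``A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform,'' preprint, 2026 (cited from memory).

\bibitem{San} F. Santambrogio, ``A Dacorogna-Moser approach to flow decomposition and minimal flow problems,'' arXiv:1310.2738, 2013.

\bibitem{Seo} D. Seo, A. Ali, W.-T. Lim, N. Rafique and M. Thottethodi, ``Near-optimal worst-case throughput routing for two-dimensional mesh networks,'' {\it Proc. ISCA}, 2005.

\bibitem{SABD} A. Silva, E. Altman, P. Bernhard and M. Debbah, ``Continuum equilibria and global optimization for routing in dense static ad hoc networks,'' arXiv:0910.5426, 2009.

\bibitem{TDB} B. Towles, W. J. Dally and S. Boyd, ``Throughput-centric routing algorithm design,'' {\it Proc. SPAA}, 2003.

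\end{thebibliography}
}

\end{document}
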